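# A Short Proof of the Convergence Bound for the Block Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a symmetric positive definite matrix, O'Leary bounded the error of the block conjugate gradient algorithm with block size $s$ in terms of $\lambda_n/\lambda_s$ instead of $\lambda_n/\lambda_1$. The bound requires $\lambda_s<\lambda_n$ and a nondegeneracy condition on the starting block. We give a short proof of it, with preconditioning and with the same explicit constant. No comparison iterate and no approximate eigenvectors are constructed. Instead, the orthogonality of the residual to the Krylov space is used twice. Since nothing is minimized, the proof also yields the same rate, from an explicit step onward, for the Galerkin iterates of a nonsingular symmetric matrix with fewer than $s$ negative eigenvalues.

## 1. INTRODUCTION

The conjugate gradient algorithm of Hestenes and Stiefel [8] solves a positive definite system at a rate that can be bounded in terms of the ratio $\lambda_n/\lambda_1$ of the extreme eigenvalues; see Daniel [4]. O'Leary [10] introduced a block form of the algorithm, which treats $s$ right hand sides together. Her main result [10, Theorem 5] is that the ratio may then be replaced by $\lambda_n/\lambda_s$, provided that the starting block is not deficient in the first $s-1$ eigenvectors.

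Her proof rests on the minimization property of the algorithm. Following Underwood's analysis of the block Lanczos method [13], she builds $s-1$ approximate eigenvectors in the Krylov space. She combines them with a Chebyshev iterate so that $s-1$ components of the error cancel, expands the energy of the result into three sums, and estimates each sum. Similar constructions underlie the block Krylov estimates of Saad [11], Li and Zhang [9], and Drineas, Ipsen, Kontopoulou, and Magdon-Ismail [6].

Later work on the linear system has mostly sought other kinds of bounds. Schaerer, Szyld, and Torres [12] obtained a posteriori superlinear estimates. Chen, Huber, Lin, and Zaid [3] obtained probabilistic estimates by comparison with preconditioned iterations. O'Leary's theorem continues to be quoted, for example by Dreier [7, Theorem 4.5], but we have found no proof of it with its explicit constant other than the original one.

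Our aim is to prove the theorem without the construction. We work with the actual residual $r$ after $k$ steps and make two observations.

(1) A polynomial of degree $k-1$ in the matrix, applied to $r$, gives a vector orthogonal to the starting block. Hence the first $s-1$ eigencomponents of $r$ are controlled by the others.

(2) The energy of the error is the inner product of $r$ with *any* attainable error. We may therefore use the ordinary Chebyshev error, with no correction.

The Cauchy–Schwarz inequality then gives the theorem. The argument is dual to O'Leary's, and the use of the two Chebyshev polynomials of degrees $k$ and $k-1$ is hers. Observation (2) is the identity behind Céa's lemma [1]. An idea related to (1), that Galerkin projection on a Krylov space suppresses extreme eigencomponents, appears in the analysis of seed methods by Chan and Wan [2].

In Sec. 2 we derive the orthogonality property from the recurrences. Section 3 contains the theorem and its proof, and these two sections depend on no outside results. In Sec. 4 we apply the proof to other eigenvalue distributions, and Sec. 5 compares it with the original.

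All matrices are real, arithmetic is exact, and norms are Euclidean. We write $\operatorname{sp}\{\cdot\}$ for the span of the columns of the matrices listed. A matrix is said to lie in a subspace, or to be orthogonal to it, if its columns do so.

## 2. THE BLOCK CONJUGATE GRADIENT ALGORITHM

Let $A$ and the preconditioner $M$ be symmetric positive definite $n\times n$ matrices, and let $AX^*=B$, where $B$ is $n\times s$.

**ALGORITHM B-CG** [10]. Given $X^{(0)}$, put $R^{(0)}=B-AX^{(0)}$ and $P^{(0)}=MR^{(0)}$. For $j=0,1,\dots$, compute

$$X^{(j+1)}=X^{(j)}+P^{(j)}\alpha_j,\qquad R^{(j+1)}=R^{(j)}-AP^{(j)}\alpha_j,\qquad P^{(j+1)}=MR^{(j+1)}+P^{(j)}\beta_j,$$

where

$$\alpha_j=(P^{(j)T}AP^{(j)})^{-1}R^{(j)T}MR^{(j)},\qquad \beta_j=(R^{(j)T}MR^{(j)})^{-1}R^{(j+1)T}MR^{(j+1)}.$$

The version in [10] multiplies $P^{(j)}$ on the right by a nonsingular $\gamma_j$, and $\alpha_j,\beta_j$ on the left by $\gamma_j^{-1}$. This does not change the iterates. Define $\mathcal K_0=\{0\}$ and

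$$\mathcal K_j=\operatorname{sp}\{MR^{(0)},(MA)MR^{(0)},\dots,(MA)^{j-1}MR^{(0)}\}.$$

The following property is standard [10, Theorem 2]. We include a proof for completeness.

**LEMMA 1.** *If $P^{(j)}$ and $R^{(j)}$ have rank $s$ for $j<k$, so that $k$ steps can be taken, then*

$$X^{(k)}-X^{(0)}\ \text{lies in}\ \mathcal K_k,\qquad B-AX^{(k)}\perp\mathcal K_k. \tag{1}$$

*Proof.* Clearly $R^{(j)}=B-AX^{(j)}$, and $\alpha_j$ is nonsingular for $j<k$. The recurrences show that adjoining $P^{(j)}$, $MR^{(j)}$, or $MAP^{(j-1)}$ to $P^{(0)},\dots,P^{(j-1)}$ gives the same span. By induction, $\operatorname{sp}\{P^{(0)},\dots,P^{(j-1)}\}=\mathcal K_j$ for $j\le k$. This proves the first assertion.

We now show by induction that $R^{(j)}$ and $AP^{(j)}$ are orthogonal to $\mathcal K_j$. This is trivial for $j=0$, so assume it for some $j<k$. Since $P^{(j)}-MR^{(j)}$ lies in $\mathcal K_j$, we have $P^{(j)T}R^{(j)}=R^{(j)T}MR^{(j)}$. The choice of $\alpha_j$ therefore gives $P^{(j)T}R^{(j+1)}=0$. Also $R^{(j+1)}\perp\mathcal K_j$ by its recurrence, so $R^{(j+1)}\perp\mathcal K_{j+1}$.

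Next, $AP^{(j+1)}=AMR^{(j+1)}+AP^{(j)}\beta_j$ is orthogonal to $\mathcal K_j$, because $MA\mathcal K_j\subset\mathcal K_{j+1}$. It is orthogonal to $P^{(j)}$ as well, because

$$\begin{aligned}\alpha_j^TP^{(j)T}AP^{(j+1)}&=(R^{(j)}-R^{(j+1)})^T(MR^{(j+1)}+P^{(j)}\beta_j)\\&=R^{(j)T}MR^{(j)}\beta_j-R^{(j+1)T}MR^{(j+1)}=0.\qquad\blacksquare\end{aligned}$$

We use nothing about the algorithm except the Galerkin conditions (1). For positive definite $A$ they are equivalent to the minimization property assumed in O'Leary's proof. Our result thus applies to every implementation to which hers applies.

## 3. CONVERGENCE ANALYSIS

We need two elementary lemmas. Let $T_j$ be the Chebyshev polynomial of degree $j$, so that $T_j(\cos t)=\cos jt$ and $T_j(\cosh t)=\cosh jt$. For $\kappa>1$ put

$$\rho=\frac{1-\sqrt{\kappa^{-1}}}{1+\sqrt{\kappa^{-1}}}.$$

**LEMMA 2.** *For $j\ge0$ and $k\ge1$:*

(a) *$|T_j(z)|\le1$ if $|z|\le1$.*

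(b) *$0<T_k(z)\le 2zT_{k-1}(z)$ if $z\ge1$.*

(c) *$T_k\big((\kappa+1)/(\kappa-1)\big)\ge\frac12\rho^{-k}$.*

*Proof.* Part (a) is clear. Part (b) follows from $\cosh kt+\cosh(k-2)t=2\cosh t\cosh(k-1)t$. In (c) the argument is $\frac12(\rho+\rho^{-1})$, so the value is $\frac12(\rho^k+\rho^{-k})$. ∎

For an $n$-vector $y$, write $y_{\rm I}=(y_1,\dots,y_{s-1})^T$ and $y_{\rm II}=(y_s,\dots,y_n)^T$. Split the rows of an $n\times(s-1)$ matrix $F$ in the same way into $F_1$ and $F_2$, so that $F_1$ is square.

**LEMMA 3.** *Let $F^TF=I$ and $\sigma_{\min}(F_1)=\cos\theta$, with $0\le\theta<\pi/2$. If $F^Ty=0$, then $\|y_{\rm I}\|\le\tan\theta\,\|y_{\rm II}\|$.*

*Proof.* From $F_2^TF_2=I-F_1^TF_1$ we get $\|F_2\|=\sin\theta$. Hence

$$\cos\theta\,\|y_{\rm I}\|\le\|F_1^Ty_{\rm I}\|=\|F_2^Ty_{\rm II}\|\le\sin\theta\,\|y_{\rm II}\|.\qquad\blacksquare$$

We now fix the notation for the theorem. Let

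$$U^T(M^{1/2}AM^{1/2})U=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad U^TU=I,\qquad\lambda_1\le\dots\le\lambda_n,$$

and let $\Lambda_2=\operatorname{diag}(\lambda_s,\dots,\lambda_n)$. Fix a column index $m$, and let $e_m^{(k)}$ be the $m$th column of $X^{(k)}-X^*$. Let $E=X^{(0)}-X^*$, and let $E^{(m)}$ be $E$ without its $m$th column. Put

$$\xi=U^TM^{-1/2}e_m^{(0)},\qquad \kappa=\frac{\lambda_n}{\lambda_s},\qquad z(\lambda)=\frac{\lambda_n+\lambda_s-2\lambda}{\lambda_n-\lambda_s},\qquad\mu=z(\lambda_1).$$

**THEOREM 1** (O'Leary). *Let $A$ and $M$ be symmetric positive definite, with $\lambda_s<\lambda_n$. Suppose that $F$ is $n\times(s-1)$, that $UF$ is an orthonormal basis for $\operatorname{sp}\{M^{1/2}AE^{(m)}\}$, and that $\sigma_{\min}(F_1)>0$. Let $\theta=\arccos\sigma_{\min}(F_1)$. If $k\ge1$ and $X^{(k)}$ satisfies (1), then*

$$e_m^{(k)T}Ae_m^{(k)}\le c_1\rho^{2k},$$

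*where*

$$c_1=4\,\xi_{\rm II}^T\Lambda_2\xi_{\rm II}+16\mu\tan\theta\,\|\xi_{\rm I}\|\,\|\Lambda_2\xi_{\rm II}\|+16\mu^2\tan^2\theta\,\|\Lambda_2\|\,\|\xi_{\rm I}\|^2.$$

**NOTE.** The condition $\lambda_s<\lambda_n$ is needed for the constant to be defined, here as in [10]. For $s=1$ the parts labeled I are empty and we set $\theta=0$. The factor $M^{1/2}$ in the hypothesis is omitted in the printed statement in [10]. It is what the change of variables in that proof produces, and Sec. 5 shows that it is necessary.

*Proof.* We pass to eigenvector coordinates. Let $W=M^{1/2}U$, so that $W^TAW=W^{-1}MAW=\Lambda$, and put

$$d=W^{-1}e_m^{(k)},\qquad r=\Lambda d,\qquad\mathcal L=W^{-1}\mathcal K_k=\operatorname{sp}\{\Lambda W^{-1}E,\dots,\Lambda^kW^{-1}E\}.$$

The quantity to be bounded is $r^Td$, and (1) says that $d-\xi\in\mathcal L$ and $r\perp\mathcal L$. Both $F$ and $\Lambda\xi$ lie in $\operatorname{sp}\{\Lambda W^{-1}E\}$. Hence $p(\Lambda)F$ and $p(\Lambda)\Lambda\xi$ lie in $\mathcal L$ for every polynomial $p$ of degree less than $k$.

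Let $C_j$ be the diagonal matrix $T_j(z(\Lambda))$, and let $\tau=T_k(z(0))$. Note that $1\le z(\lambda_i)\le\mu$ for $i<s$, and $|z(\lambda_i)|\le1$ for $i\ge s$.

*First use of orthogonality.* Since $C_{k-1}F$ lies in $\mathcal L$, we have $F^TC_{k-1}r=0$. Lemmas 3 and 2(a) give

$$\|(C_{k-1}r)_{\rm I}\|\le\tan\theta\,\|(C_{k-1}r)_{\rm II}\|\le\tan\theta\,\|r_{\rm II}\|. \tag{2}$$

By Lemma 2(b), it follows that $\|(C_kr)_{\rm I}\|\le2\mu\tan\theta\,\|r_{\rm II}\|$.

*Second use of orthogonality.* The polynomial $\tau-T_k(z(\lambda))$ vanishes at $\lambda=0$, so $\tau\xi-C_k\xi\in\mathcal L$. Thus, with $h=2\mu\tan\theta\,\|\xi_{\rm I}\|$,

$$\tau\,r^Td=\tau\,r^T\xi=(C_kr)^T\xi\le h\|r_{\rm II}\|+\sum_{i\ge s}|r_i|\,|\xi_i|.$$

Write $\|r_{\rm II}\|=\sum_{i\ge s}|r_i|u_i$ with $\sum_{i\ge s} u_i^2=1$. Since $r_i=\lambda_id_i$, the Cauchy–Schwarz inequality yields

$$\tau\,r^Td\le\sum_{i\ge s}\lambda_i|d_i|\,(|\xi_i|+hu_i)\le\Big(\sum_{i\ge s}\lambda_id_i^2\Big)^{1/2}\Big(\frac{c_1}{4}\Big)^{1/2}, \tag{3}$$

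because

$$\sum_{i\ge s}\lambda_i(|\xi_i|+hu_i)^2\le\xi_{\rm II}^T\Lambda_2\xi_{\rm II}+2h\|\Lambda_2\xi_{\rm II}\|+h^2\|\Lambda_2\|=\frac{c_1}{4}.$$

All the eigenvalues are positive, so $\sum_{i\ge s}\lambda_id_i^2\le r^Td$. Hence $r^Td\le c_1/(4\tau^2)$, and $\tau\ge\frac12\rho^{-k}$ by Lemma 2(c). ∎

## 4. OTHER EIGENVALUE DISTRIBUTIONS AND INDEFINITE MATRICES

The exceptional eigenvalues may lie at both ends of the spectrum. Let $0<a<b$, suppose that $n-s+1$ eigenvalues lie in $[a,b]$, and suppose that the other $s-1$ are positive and lie outside $(a,b)$. Use the latter as the part labeled I, and replace $\lambda_s,\lambda_n$ by $a,b$ in $z$ and $\kappa$. Let $\mu$ be the largest $|z(\lambda_i)|$ over that part. Since $|T_j(-z)|=|T_j(z)|$, the theorem and its proof hold as written. This includes the extension remarked on at the end of [10, Sec. 4], where all eigenvalues are required to be at most $a+b$.

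Positivity of $\lambda_1,\dots,\lambda_{s-1}$ was used only after (3). We can therefore treat some indefinite matrices, for which the iterates have no minimization property. For such matrices we take (1) as the definition of $X^{(k)}$, as is done in the Paige and Saunders form of the algorithm [10, Sec. 5].

**THEOREM 2.** *Keep the notation and the hypotheses on $M$ and $F$ of Theorem 1, but let $A$ be symmetric and nonsingular with $\lambda_1<0<\lambda_s<\lambda_n$. Let $\ell$ be the least modulus of a negative $\lambda_i$. Suppose that $k\ge1$ is large enough that*

$$\delta=\frac{\lambda_n\tan^2\theta}{\ell\,T_{k-1}(z(0))^2}<1.$$

*Then exactly one $X^{(k)}$ satisfies (1), and $d=U^TM^{-1/2}e_m^{(k)}$ obeys*

$$\sum_{i=1}^n|\lambda_i|d_i^2\le\frac{1+\delta}{(1-\delta)^2}\,c_1\rho^{2k}.$$

*Proof.* First let $d$ be any vector with $r=\Lambda d\perp\mathcal L$, so that (2) holds. Let $q_+$ and $q_-$ be the sums of $|\lambda_i|d_i^2$ over the positive and the negative eigenvalues. If $\lambda_i<0$, then $T_{k-1}(z(\lambda_i))\ge T_{k-1}(z(0))$. Also $\|r_{\rm II}\|^2\le\lambda_nq_+$. So (2) gives

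$$q_-\le\ell^{-1}\sum_{\lambda_i<0}r_i^2\le\delta q_+,\qquad\text{and hence}\qquad r^Td\ge(1-\delta)q_+.$$

If in addition $d\in\mathcal L$, then $r^Td=0$, so $q_+=q_-=0$ and $d=0$. The square linear system expressing (1) is therefore nonsingular.

Now take for $d$ the transformed error of its solution. By (3), $\tau(1-\delta)q_+\le(q_+c_1/4)^{1/2}$. Thus $q_+\le c_1\rho^{2k}/(1-\delta)^2$, and $q_++q_-\le(1+\delta)q_+$. ∎

## 5. REMARKS AND CONCLUSIONS

The proof of Theorem 1 shares with [10] the Chebyshev estimates of Lemma 2, and Lemma 3 is a transposed form of the angle computation in [10, Lemma 5(a)]. It dispenses with the rest of the original argument:

- the renormalized block $F_2F_1^{-1}$;
- the approximate eigenvectors and their expansion coefficients;
- the choice of $s$ comparison polynomials and the appeal to optimality;
- the separate estimation of three sums weighted by Chebyshev quotients.

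In two of those estimates, [10] takes quotients that depend on the summation index outside a sum whose terms vary in sign. The final bounds are correct, but that step needs repair. No such step occurs here. Inequality (2) also states directly why blocks help: the residual components along separated low eigenvalues are exponentially small in $k$ relative to the rest of the residual.

Finally, we show that the factor $M^{1/2}$ in the hypothesis cannot be omitted. Take $n=3$, $s=m=2$, $k=1$, $U=I$, and

$$M^{1/2}=\begin{pmatrix}2&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad\Lambda=\operatorname{diag}(1,2,2+\varepsilon),\qquad Ae_1^{(0)}=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad\xi=\begin{pmatrix}1\\1\\0\end{pmatrix}.$$

If $\theta$ were computed from $\operatorname{sp}\{AE^{(2)}\}$, it would be zero, and the bound would tend to zero as $\varepsilon\downarrow0$. But $\mathcal L$ is spanned by $(2,0,1)^T$ and $(1,2,0)^T$, and the squared distance from $\xi$ to this plane is $1/21$. Hence $d^T\Lambda d\ge1/21$ for every $\varepsilon>0$. For $M=I$ the two readings of the hypothesis coincide.

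## REFERENCES

1. J. Céa, Approximation variationnelle des problèmes aux limites, *Ann. Inst. Fourier* 14:345–444 (1964).
2. T. F. Chan and W. L. Wan, Analysis of projection methods for solving linear systems with multiple right-hand sides, *SIAM J. Sci. Comput.* 18:1698–1721 (1997).
3. T. Chen, C. Huber, E. Lin, and H. Zaid, Preconditioning without a preconditioner using randomized block Krylov subspace methods, *Electron. Trans. Numer. Anal.* 65:63–92 (2026).
4. J. W. Daniel, The conjugate gradient method for linear and nonlinear operator equations, *SIAM J. Numer. Anal.* 4:10–26 (1967).
5. G. H. Golub and R. R. Underwood, The block Lanczos method for computing eigenvalues, in *Mathematical Software III* (J. R. Rice, Ed.), Academic, New York, 1977.
6. P. Drineas, I. C. F. Ipsen, E.-M. Kontopoulou, and M. Magdon-Ismail, Structural convergence results for approximation of dominant subspaces from block Krylov spaces, *SIAM J. Matrix Anal. Appl.* 39:567–586 (2018).
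7. N.-A. Dreier, Hardware-oriented Krylov methods for high-performance computing, arXiv:2104.02494, 2021.
8. M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49:409–436 (1952).
9. R.-C. Li and L.-H. Zhang, Convergence of the block Lanczos method for eigenvalue clusters, *Numer. Math.* 131:83–113 (2015).
10. D. P. O'Leary, The block conjugate gradient algorithm and related methods, *Linear Algebra Appl.* 29:293–322 (1980).
11. Y. Saad, On the rates of convergence of the Lanczos and the block-Lanczos methods, *SIAM J. Numer. Anal.* 17:687–706 (1980).
12. C. E. Schaerer, D. B. Szyld, and P. J. Torres, A posteriori superlinear convergence bounds for block conjugate gradient, *Electron. Trans. Numer. Anal.* 58:115–135 (2023).
13. R. Underwood, An iterative block Lanczos method for the solution of large sparse symmetric eigenproblems, Computer Science Dept. Report 496, Stanford Univ., 1975; see also [5].
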